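# Epi-Convergence of Value Iteration in Discounted Stochastic Programs: A Short Proof under Tightness, and a Counterexample without It

Claude

*Autonomous unpublished manuscript*

## Abstract

Korf's approximation theorems assert that iterated end terms for a discounted stochastic program with affine dynamics epi-converge to the value function, and that optimal policies converge with them. We give a short, self-contained proof in both cases she treats explicitly: when the cost is uniformly level-bounded, and when the value function is lower semicontinuous with known domain. Her convexity, interiority and rank conditions are not needed. She also asserts convergence whenever the iterates are lower semicontinuous, and we show by a polyhedral example that this is false. For lower semicontinuous costs bounded below, and end terms that are bounded below and exceed the value function by at most a constant, we prove that a tightness condition is necessary and sufficient for the iterates to epi-converge to the value function.

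**Keywords:** infinite horizon, stochastic programming, epi-convergence, value iteration

## 1. Introduction

An insurer exposed to rare catastrophes must plan over an unbounded horizon, but can compute with only finitely many stages. The remaining stages are therefore summarized in an end term $h$, which is improved by repeatedly applying the dynamic programming operator $W$. The main results of Korf [**7**] justify this procedure. They state that $W^\nu h$ epi-converges to the value function $Q$, and that the objectives for the first decision epi-converge as well. These are Corollary 4.11 and Theorem 4.12 of [**7**] when $\operatorname{dom}Q$ is known, and Theorems 4.16 and 4.17 when it is not. All our comments refer to that 1998 report.

Convergence of value iteration under compactness is classical [**3**]. The closest results we know are those of Feinberg, Kasyanov and Zadoianchuk [**4**, Theorem 4.1] and Feinberg and Lewis [**5**, Corollary 3.5, Theorem 3.6], which hold in general Borel spaces. That route shows that each iterate is lower semicontinuous (lsc), identifies it with a finite-horizon value, and passes to a monotone limit from $h=0$. It then reaches other end terms by comparison. The convergence of decisions in [**5**] also assumes $Wh\ge h$. Epi-convergence under changes of the distribution, a different question, is studied in [**6**].

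We dispense with these steps by working with the lower epi-limit $V$ of the iterates, which is lsc whatever the iterates are. One convergent subsequence and Fatou's lemma give $WV\le V$, which forces $V=Q$. The same Fatou inequality gives the convergence of decisions. The device is borrowed: it is the half-relaxed limit of Barles and Perthame [**1**], and it appears in Schäl [**10**] and in [**4**] for vanishing discount rates.

Section 2 proves two comparison lemmas. Both are classical in substance [**3**], [**11**], but we prove them in full, including the measurable selection. Section 3 contains the approximation theorem. Beyond elementary analysis, its proof uses only the theorems of Fatou and Tonelli and the existence of a space-filling curve.

Section 4 concerns the one part of Korf's statements that cannot be proved. Her Theorems 4.16 and 4.17 are stated for lsc iterates, with uniform level-boundedness as the principal case. **Under lower semicontinuity alone, both are false.** Theorem 3.2 below identifies exactly when the conclusion of her Theorem 4.16 holds, and proves the conclusion of her Theorem 4.17 in every such instance. We do not revisit her Theorem 4.7 for non-lsc $Q$, her averaging bounds, or her piecewise linear-quadratic formulas.

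## 2. The value function

Let $\delta\in(0,1)$, let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. random vectors, and put
$$F(x,u,\xi)=A(\xi)x+B(\xi)u+b(\xi),\qquad x\in\mathbb R^s,\ u\in\mathbb R^n,$$
with $A,B,b$ Borel. Throughout, the cost $c:\mathbb R^s\times\mathbb R^n\to(-\infty,\infty]$ is **lsc and bounded below**. In [**7**] it is also convex and bounded on its domain.

A *plan* is a sequence $\pi=(u_1,u_2,\dots)$ in which $u_t$ is a Borel function of $(\xi_1,\dots,\xi_{t-1})$. In particular, $u_1$ is constant. With $x_0=x$ and $x_t=F(x_{t-1},u_t,\xi_t)$, define
$$J(x,\pi)=E\sum_{t=1}^\infty\delta^{t-1}c(x_{t-1},u_t),\qquad Q(x)=\inf_\pi J(x,\pi).$$
For $f:\mathbb R^s\to(-\infty,\infty]$ bounded below, define
$$Gf(x,u)=c(x,u)+\delta Ef\big(F(x,u,\xi)\big),\qquad Wf(x)=\inf_u Gf(x,u).$$

As in [**3**], the expectation of a nonmeasurable function means the infimum of the expectations of its measurable majorants. Fatou's lemma remains valid for functions $\varphi_k$ with a common lower bound: apply it to measurable $\psi_k\ge\varphi_k$ with $E\psi_k\le E\varphi_k+1/k$. Also, for any constant $m$,
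$$f\le f'+m\quad\Longrightarrow\quad Gf\le Gf'+\delta m\ \text{ and }\ Wf\le Wf'+\delta m. \tag{1}$$

The first lemma will bound the iterates from above.

**Lemma 2.1** (first-stage inequality)**.** *$WQ\le Q$.*

**Proof.** Given a plan $\pi$, let $\pi^\xi$ be the plan formed by $u_2,u_3,\dots$ when the first observation is fixed at $\xi$. By Tonelli's theorem, $\xi\mapsto J(F(x,u_1,\xi),\pi^\xi)$ is measurable and
$$J(x,\pi)=c(x,u_1)+\delta EJ\big(F(x,u_1,\xi),\pi^\xi\big)\ge GQ(x,u_1)\ge WQ(x).$$
Take the infimum over $\pi$. □

The second lemma turns an inequality into a plan. Decisions are selected by taking the first acceptable point along a curve, a classical way of obtaining Borel sections, cf. [**8**, Chapter I].

**Lemma 2.2** (verification)**.** *If $V$ is lsc and bounded below, and $WV\le V$, then $Q\le WV$.*

**Proof.** By Fatou's lemma, $GV$ is lsc. Take a continuous surjection $\gamma:[0,\infty)\to\mathbb R^n$, and for $\alpha\in\mathbb R$ put
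$$\tau(x,\alpha)=\min\{r\ge0\mid GV(x,\gamma(r))\le\alpha\},\qquad \min\emptyset=\infty.$$
Each set $\{\tau\le\rho\}$ is the projection of a closed set along the compact interval $[0,\rho]$. It is therefore closed, and $\tau$ is Borel.

Fix $\varepsilon>0$. Since $WV\le V$, we may define a Borel map by $\mu(x)=\gamma\big(\tau(x,V(x)+\varepsilon)\big)$ on $\operatorname{dom}V$ and $\mu(x)=0$ elsewhere. It satisfies
$$GV(x,\mu(x))\le V(x)+\varepsilon\quad\text{for all }x.$$

Given $(x,u)$, follow the plan $u_1=u$, $u_{t+1}=\mu(x_t)$, and set
$$S_T=E\Big[\sum_{t=1}^T\delta^{t-1}c(x_{t-1},u_t)+\delta^TV(x_T)\Big].$$
Then $S_1=GV(x,u)$. Since $\xi_{T+1}$ is independent of $x_T$, the inequality for $\mu$ gives $S_{T+1}\le S_T+\delta^T\varepsilon$. As $V$ is bounded below,
$$Q(x)\le\liminf_T S_T\le GV(x,u)+\varepsilon\delta/(1-\delta).$$
Let $\varepsilon\downarrow0$ and take the infimum over $u$. □

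## 3. Approximation theorems

Fix an end term $h$ that is **bounded below and satisfies $h\le Q+m$** for some constant $m\ge0$. Write
$$h^\nu=W^\nu h,\qquad g^\nu=Gh^\nu,\qquad g=GQ,$$
so that $h^{\nu+1}(x)=\inf_u g^\nu(x,u)$. The functions $g^\nu(x,\cdot)$ and $g(x,\cdot)$ are the objectives called $g_x^\nu$ and $g_x$ in [**7**]. Choose $L$ with $h\ge-L$ and $c\ge-(1-\delta)L$. By induction, $h^\nu\ge-L$ for all $\nu$.

### 3.1 Epi-convergence

A sequence $f^\nu$ *epi-converges* to $f$ if, at every $z$, one has $\liminf f^\nu(z^\nu)\ge f(z)$ for all sequences $z^\nu\to z$, and $\limsup f^\nu(z^\nu)\le f(z)$ for at least one. The *lower epi-limit* of the iterates is
$$V(x)=\sup_k\ \inf\{h^\nu(y)\mid \nu\ge k,\ |y-x|<1/k\}.$$
Equivalently, $V(x)$ is the least value of $\liminf_k h^{\nu_k}(x^k)$ over sequences $\nu_k\to\infty$ and $x^k\to x$. The formula shows that $V\ge-L$. It also shows that the sets $\{V>\alpha\}$ are open, so $V$ is lsc.

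Two inequalities carry the proof. By Lemma 2.1, (1) and induction,
$$h^\nu\le Q+\delta^\nu m,\qquad g^\nu\le g+\delta^{\nu+1}m. \tag{2}$$
In particular, $V\le Q$. Next, if $\nu_k\to\infty$ and $(x^k,u^k)\to(x,u)$, then $F(x^k,u^k,\xi)\to F(x,u,\xi)$ for every $\xi$. The lower semicontinuity of $c$ and Fatou's lemma give
$$GV(x,u)\le\liminf_k g^{\nu_k}(x^k,u^k). \tag{3}$$

To apply (3), we need good decisions that do not escape to infinity. The following condition is modeled on the criterion for convergence of infima in [**9**, Theorem 7.31].

**Definition 3.1** (tightness)**.** *The iteration is tight if, for every $x$ and every real $\alpha>V(x)$, there are $\nu_k\to\infty$, $x^k\to x$ and a bounded sequence $u^k$ with $g^{\nu_k}(x^k,u^k)\le\alpha$.*

We call $c$ *uniformly level-bounded* if $u^k$ is bounded whenever $x^k$ converges and $c(x^k,u^k)$ is bounded above. This is Definition 3.4 of [**7**] in sequential form.

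### 3.2 Convergence of iterates and optimal policies

**Theorem 3.2** (approximation theorem)**.** *Let $c$ be lsc and bounded below, and let $h$ be bounded below with $h\le Q+m$. Suppose that one of the following holds:*

(a) *$c$ is uniformly level-bounded;*

(b) *$Q$ is lsc and $h\ge Q-m$;*

(c) *the iteration is tight.*

*Then:*

(i) *$Q$ is lsc, $Q=WQ$, and $h^\nu\to Q$ both epigraphically and pointwise.*

(ii) *For every $x$, $g^\nu(x,\cdot)\to g(x,\cdot)$ both epigraphically and pointwise, and the infima converge.*

(iii) *If $g^\nu(x,u^\nu)\le\inf g^\nu(x,\cdot)+\varepsilon_\nu$ with $\varepsilon_\nu\to0$, then every cluster point of $u^\nu$ minimizes $g(x,\cdot)$.*

*Conversely, if $h^\nu$ epi-converges to $Q$, then the iteration is tight.*

**Proof.** We first show that $V=Q=WQ$ in each case.

Assume (c), and let $\alpha>V(x)$. Take sequences as in Definition 3.1, and pass to a subsequence with $u^k\to u$. By (3), $WV(x)\le GV(x,u)\le\alpha$. Thus $WV\le V$, and Lemma 2.2 yields
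$$Q\le WV\le V\le Q.$$

Condition (a) implies (c). Given $\alpha>V(x)$, choose $\nu_k\to\infty$ and $x^k\to x$ with $h^{\nu_k+1}(x^k)<\alpha$. Then choose $u^k$ with $g^{\nu_k}(x^k,u^k)<\alpha$. Since $c(x^k,u^k)\le\alpha+\delta L$, the sequence $u^k$ is bounded.

Under (b), Lemmas 2.1 and 2.2 give $WQ=Q$, so (1) gives $h^\nu\ge Q-\delta^\nu m$. As $Q$ is lsc, it follows that $V\ge Q$, and hence $V=Q$.

Now that $V=Q$, the function $Q$ is lsc. The lim inf inequalities in (i) and (ii) are the definition of $V$ and inequality (3). The lim sup inequalities hold along constant sequences by (2). This proves both epigraphical and pointwise convergence. Moreover,
$$\inf g^\nu(x,\cdot)=h^{\nu+1}(x)\to Q(x)=\inf g(x,\cdot).$$
For a cluster point $u$ as in (iii), inequality (3) then gives $g(x,u)\le Q(x)$.

For the converse, epi-convergence to $Q$ implies $V=Q$. If $\alpha>Q(x)$, Lemma 2.1 provides $u$ with $g(x,u)<\alpha$. By (2), $g^\nu(x,u)\le\alpha$ for all large $\nu$. The constant sequences $x^k=x$, $u^k=u$ therefore verify tightness. □

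### 3.3 Known and unknown domains

It remains to match the theorem with the statements of [**7**]. There $|c|\le K$ on $\operatorname{dom}c$. A plan of finite cost has all its stage costs in $[-K,K]$ almost surely, so $|Q|\le M:=K/(1-\delta)$ on $\operatorname{dom}Q$.

**Domain of $Q$ known.** Korf assumes that $Q$ is lsc, that $\operatorname{dom}h=\operatorname{dom}Q$, and that $|h|\le M$ on this set. Hence (b) holds with $m=2M$, and the proof gives
$$Q-2M\delta^\nu\le W^\nu h\le Q+2M\delta^\nu.$$
In particular, each iterate equals $+\infty$ off $\operatorname{dom}Q$. Her operator $T$, which is $W$ followed by restriction to $\operatorname{dom}Q$, thus produces the same iterates. This proves her Corollary 4.11 and Theorem 4.12. It does not require convexity, an interior point of $\operatorname{dom}Q$, or full row rank of $B(\xi)$.

**Domain of $Q$ unknown.** Korf assumes that $h\le Q$ and that $|h|\le M$ on $\operatorname{dom}h$, so we may take $m=0$. Case (a) proves her Theorems 4.16 and 4.17 for uniformly level-bounded costs, without the rank condition and without lower semicontinuity of $h$. Case (c) and the converse cover every other instance in which the iterates epi-converge to $Q$.

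Avoiding monotonicity is more than a convenience here. Let the dynamics be $x_t=-2x_{t-1}$. Let $c$ be the indicator of $\{|x|\le1,\ u=0\}$, that is, $0$ on this set and $+\infty$ elsewhere, and let $h$ be the indicator of $[0,1]$. Then (a) holds and $h\le Q$. The iterates have domains $[0,1],\ [-\frac12,0],\ [0,\frac14],\dots$, which are not nested. So they are not "almost nondecreasing," contrary to Theorem 4.13 of [**7**], although they converge by Theorem 3.2.

## 4. Piecewise linear-quadratic costs

The hypothesis of lsc iterates is intended in [**7**] to cover piecewise linear-quadratic costs that are not level-bounded. Value iteration is known to be able to fail without compactness; see [**11**] and [**2**, Example 2]. We show that it can fail within this very class.

Write $x=(y,z)\in\mathbb R^2$ and $u=(v,w)\in\mathbb R\times\mathbb R^2$. Let $\xi$ be uniform on $\{0,1\}$, and set
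$$F(x,u,0)=(y-z,\ z)+w,\qquad F(x,u,1)=(v,\ y)+w.$$
Let $c$ be the indicator of $\{y\ge0,\ w=0\}$, and let $h=0$. The variable $w$ serves only to give both matrices $B(\xi)$ full row rank.

The cost is convex, proper, lsc and bounded on its domain, and $h\le Q$. Moreover,
$$c(x,u)=\sup\{-\lambda y+\eta\cdot w\mid\lambda\ge0,\ \eta\in\mathbb R^2\},$$
so $c$ has the form studied in §6 of [**7**] and satisfies assumption (4) there.

**Proposition 4.1** (lsc iterates do not suffice)**.** *For these data, $Q$ and all the iterates are proper, lsc and convex. Nevertheless, $h^\nu$ converges to $Q$ neither pointwise nor epigraphically. At $0\in\operatorname{dom}Q$, the objectives $g^\nu(0,\cdot)$ do not epi-converge to $g(0,\cdot)$.*

**Proof.** We claim that, for $\nu\ge1$, $h^\nu$ is the indicator of
$$D_\nu=\{(y,z)\mid y\ge0,\ y\ge(\nu-1)z\}.$$
This is clear for $\nu=1$. If it holds for $\nu$, then $h^{\nu+1}$ is the indicator of the set of points with $y\ge0$, $(y-z,z)\in D_\nu$, and $(v,y)\in D_\nu$ for some $v$. The last requirement is always met by taking $v$ large. The first two say that $y\ge0$, $y\ge z$ and $y\ge\nu z$, which describes $D_{\nu+1}$.

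By (2), $\operatorname{dom}Q\subset\bigcap_\nu D_\nu=\{y\ge0,\ z\le0\}$. Suppose $(y,z)\in\operatorname{dom}Q$. By Lemma 2.1, both $(y-z,z)$ and some $(v,y)$ lie in $\operatorname{dom}Q$. The second inclusion forces $y\le0$, so every point of $\operatorname{dom}Q$ has first coordinate zero. The first inclusion then forces $z=0$. Since the plan $u_t\equiv0$ costs nothing from the origin, $Q$ is the indicator of $\{0\}$.

Thus $h^\nu(1,0)=0$ for all $\nu$, while $Q(1,0)=\infty$. Finally, for $\nu\ge1$, $g^\nu(0,\cdot)$ is the indicator of $\{v\ge0,\ w=0\}$, whereas $g(0,\cdot)$ is the indicator of $\{0\}$. □

In particular, the decision $v=1$, $w=0$ is optimal at the origin in every approximating problem, yet infeasible in the infinite-horizon problem. Tightness fails at $x=(1,0)$, where $g^\nu(x,u)<\infty$ requires $v\ge\nu-1$. The step of [**7**] that breaks down is Lemma 4.14, where an inequality for each fixed plan is passed to the minima over plans.
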